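# A Coupling Proof of the Equivalence of Left- and Right-Invariant Extended Kalman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer, Basso, Schmidt-Didlaukies and Bryne proved that the left- and right-invariant continuous-discrete extended Kalman filters on a matrix Lie group return the same estimate, provided that both use the full-order covariance reset and start from corresponding initial values. This paper gives a simpler proof of their theorem in the same generality. The two filter covariances are realized as the covariances of one random tangent vector, written once in the body frame and once in the spatial frame. Propagation then reduces to the product rule, while the state update and the covariance reset are the value and the derivative of a single identity. Only the definitions of the adjoint operators and group Jacobians are used, and neither filter's covariance equations are transformed into the other's.

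## I. Introduction

An extended Kalman filter (EKF) applies the linear Kalman filter to a linearized estimation error. On a matrix Lie group, this error can be chosen left-invariant or right-invariant [1]. The two choices lead to different system matrices, gains and covariances, and the usual advice has been to select the one that suits the measurement.

Maurer et al. [2, Theorem 1] showed that the choice does not affect the estimate if the covariance is reset with the group Jacobian after every measurement. Their proof first derives two Jacobian identities from an integral representation, and a lemma relating the system matrices of the two filters. It then converts the covariance propagation, the gain and the covariance update of one filter into those of the other.

In parallel work, Ge et al. [3] obtained the equivalence for a constant body-frame noise input matrix, and also treated discrete-time systems. They observe that the left and right concentrated Gaussians describe the same group-valued random variable, and follow the parameters of these distributions through prediction, update and reset. That observation, which rests on the standard identity (2) below, is the closest antecedent of the present argument.

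Linear relations between error states also appear elsewhere. Hartley et al. [4] use the adjoint to switch between the two invariant errors. Han et al. [5] show that linearly related errors and covariances stay related through propagation and through the Kalman correction, before any reset. Tian et al. [6] give transformation laws between the linearized error systems of equivariant filters.

The contribution of this paper is a proof of the theorem of [2] by coupling, the standard probabilistic device of driving two systems with the same noise. The proof follows a pair of random errors through the whole filter cycle and takes covariances only at the end of each step. This makes both auxiliary results of [2] and its covariance calculations unnecessary.

Section II fixes the definitions and recalls two textbook facts about linear systems. Section III states the filters, and Section IV proves their equivalence. Section V, which is not needed for the proof, examines other resets. Section VI concludes.

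## II. Preliminaries

### A. Notation

The symbol $\partial_s$ denotes the derivative with respect to a real parameter $s$ at $s=0$. Expectation and covariance are written $\mathrm E$ and $\operatorname{Cov}$. Covariance matrices are symmetric and positive semidefinite, and may be singular.

### B. Matrix Lie Groups

Let $\mathrm G\subset\mathrm{GL}(n)$ be a matrix Lie group of dimension $k$ with Lie algebra $\mathfrak g$. Fix a linear isomorphism $(\cdot)^\wedge:\mathbb R^k\to\mathfrak g$. We write $\exp(\xi)$ for the matrix exponential of $\xi^\wedge$, and $\log$ for its local inverse near the identity. The adjoint operators are defined by

$$
(\mathrm{Ad}_g\xi)^\wedge=g\xi^\wedge g^{-1},\qquad
(\mathrm{ad}_\zeta\xi)^\wedge=\zeta^\wedge\xi^\wedge-\xi^\wedge\zeta^\wedge .
$$

Call a pair $(\xi,\bar\xi)$ of vectors in $\mathbb R^k$ *matched at $g$* if

$$
g\,\xi^\wedge=\bar\xi^\wedge g. \tag{1}
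$$

This is the linear relation $\bar\xi=\mathrm{Ad}_g\xi$. It says that $\xi$ and $\bar\xi$ are the body and spatial coordinates of one tangent vector at $g$. Moving $g$ through the exponential series by means of (1) shows that a matched pair satisfies

$$
g\exp(\xi)=\exp(\bar\xi)\,g. \tag{2}
$$

### C. Derivatives and Group Jacobians

The right and left derivatives of a smooth function $h$ on $\mathrm G$ are defined by

$$
\mathrm dh(g)\,\xi=\partial_s\,h(g\exp(s\xi)),\qquad
\bar{\mathrm d}h(g)\,\xi=\partial_s\,h(\exp(s\xi)g).
$$

As in [2], the right and left group Jacobians are defined by

$$
\begin{aligned}
\mathrm J_\zeta\xi&=\partial_s\log\big(\exp(-\zeta)\exp(\zeta+s\xi)\big),\\
\bar{\mathrm J}_\zeta\xi&=\partial_s\log\big(\exp(\zeta+s\xi)\exp(-\zeta)\big).
\end{aligned}
$$

The derivative of the matrix logarithm at the identity is the identity map. These definitions therefore say that, for all $\zeta$ and $\xi$,

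$$
\partial_s\exp(\zeta+s\xi)=\exp(\zeta)\,(\mathrm J_\zeta\xi)^\wedge=(\bar{\mathrm J}_\zeta\xi)^\wedge\exp(\zeta). \tag{3}
$$

### D. Covariances in Linear Systems

We use the two facts from which the linear Kalman filter is built [7, Chs. 4 and 5].

**(K1)** Let $\dot\xi=A\xi+B\mu$, where $A(t)$ and $B(t)$ are deterministic, measurable and locally bounded. Let $\mu$ be Gaussian white noise of intensity $Q$, independent of the Gaussian initial value $\xi(t_0)$. Then $\operatorname{Cov}\xi(t)$ is the unique solution of

$$
\dot P=AP+PA^{\mathsf T}+BQB^{\mathsf T},\qquad P(t_0)=\operatorname{Cov}\xi(t_0).
$$

**(K2)** Let $z=C\xi+D\eta$, where $\xi$ and $\eta$ are independent and zero-mean, with covariances $P$ and $N$. Then $S:=\operatorname{Cov}z=CPC^{\mathsf T}+DND^{\mathsf T}$. If $S$ is invertible, the gain $K=PC^{\mathsf T}S^{-1}$ satisfies

$$
K=\mathrm E[\xi z^{\mathsf T}]\,S^{-1},\qquad \operatorname{Cov}(\xi-Kz)=(I-KC)P .
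$$

Both formulas follow from $\mathrm E[\xi z^{\mathsf T}]=PC^{\mathsf T}=KS$.

Equations containing $\mu$ are read in integrated form. The solution in (K1) will only be multiplied by deterministic, absolutely continuous matrices before it is differentiated in time. The ordinary product rule therefore applies, with no Itô correction.

## III. Extended Kalman Filters on Matrix Lie Groups

### A. System Dynamics and Measurements

The model of [2] has a state $x\in\mathrm G$, Stratonovich dynamics and sampled Euclidean measurements:

$$
\dot x=x\,[a(x,u)+B(x,u)\mu]^\wedge,\qquad y=c(x,u)+D(x,u)\eta .
$$

The maps $a,B,c,D$ are smooth, $\mu$ is Gaussian white noise of intensity $Q$, and $\eta\sim\mathcal N(0,N)$. The known input $u$ is measurable and locally bounded, and is omitted from the notation from here on. Every bounded time interval contains finitely many measurements.

The spatial coefficients are $\bar a(g)=\mathrm{Ad}_g\,a(g)$ and $\bar B(g)=\mathrm{Ad}_gB(g)$. Thus the drift and the noise term each have two expressions:

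$$
f(g):=g\,a(g)^\wedge=\bar a(g)^\wedge g,\qquad g\,(B(g)\mu)^\wedge=(\bar B(g)\mu)^\wedge g. \tag{4}
$$

### B. The Two Filters

Algorithms 1 and 2 of [2] are listed below. Each filter evaluates all coefficients at its own current estimate, $g$ or $\bar g$.

| | Algorithm 1 (left-invariant error) | Algorithm 2 (right-invariant error) |
|---|---|---|
| Linearization | $A=\mathrm da-\mathrm{ad}_a,\quad C=\mathrm dc$ | $\bar A=\bar{\mathrm d}\bar a+\mathrm{ad}_{\bar a},\quad \bar C=\bar{\mathrm d}c$ |
| Propagation | $\dot g=g\,a^\wedge$ | $\dot{\bar g}=\bar a^\wedge\bar g$ |
| | $\dot P=AP+PA^{\mathsf T}+BQB^{\mathsf T}$ | $\dot{\bar P}=\bar A\bar P+\bar P\bar A^{\mathsf T}+\bar BQ\bar B^{\mathsf T}$ |
| Update | $K=PC^{\mathsf T}(CPC^{\mathsf T}+DND^{\mathsf T})^{-1}$ | $\bar K=\bar P\bar C^{\mathsf T}(\bar C\bar P\bar C^{\mathsf T}+DND^{\mathsf T})^{-1}$ |
| | $\zeta=K(y-c(g))$ | $\bar\zeta=\bar K(y-c(\bar g))$ |
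| | $g^+=g\exp(\zeta)$ | $\bar g^+=\exp(\bar\zeta)\,\bar g$ |
| | $P^+=\mathrm J_\zeta(I-KC)P\,\mathrm J_\zeta^{\mathsf T}$ | $\bar P^+=\bar{\mathrm J}_{\bar\zeta}(I-\bar K\bar C)\bar P\,\bar{\mathrm J}_{\bar\zeta}^{\mathsf T}$ |

The Jacobian factors in the last row form the *full-order covariance reset*. A filter is *defined* for as long as its differential equations have a solution and the inverse in its gain exists.

## IV. Equivalence of the Left- and Right-Invariant Formulations

**Theorem 1** (Maurer et al. [2]). *In the setting of Section III, run Algorithms 1 and 2 with the same input and measurements. Suppose that their initial estimates and covariances satisfy*

$$
\bar g=g,\qquad \bar P=\mathrm{Ad}_g\,P\,\mathrm{Ad}_g^{\mathsf T}. \tag{5}
$$

*Then the filters are defined on the same time interval, and (5) holds throughout it. The two algorithms are thus related by the smooth, invertible change of variables (5).*

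*Proof.* When $\bar g=g$, relation (5) is equivalent to the following statement:

> $P$ and $\bar P$ are the covariances of a pair of random vectors matched at $g$.

Given (5), take $\xi\sim\mathcal N(0,P)$ and $\bar\xi=\mathrm{Ad}_g\xi$. For the converse, take covariances in $\bar\xi=\mathrm{Ad}_g\xi$. We start each filter step with this Gaussian pair and exhibit a matched pair at the end of the step.

*Propagation.* By (4), both estimates solve $\dot g=f(g)$, so they coincide and exist on the same interval. Let $\xi$ evolve by $\dot\xi=A\xi+B\mu$ with independent noise $\mu$, and let $\bar\xi(t)$ be matched to $\xi(t)$ at $g(t)$.

Differentiate (1) in time. Also differentiate the two expressions for $f$ in (4) along the curve $s\mapsto g\exp(s\xi)=\exp(s\bar\xi)g$. The product rule gives, respectively,

$$
\begin{aligned}
g\,\big[\dot\xi^\wedge+a^\wedge\xi^\wedge\big]&=\big[\dot{\bar\xi}^\wedge+\bar\xi^\wedge\bar a^\wedge\big]\,g,\\
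g\,\big[(\mathrm da\,\xi)^\wedge+\xi^\wedge a^\wedge\big]&=\big[(\bar{\mathrm d}\bar a\,\bar\xi)^\wedge+\bar a^\wedge\bar\xi^\wedge\big]\,g .
\end{aligned}
$$

Their difference is

$$
g\,(\dot\xi-A\xi)^\wedge=(\dot{\bar\xi}-\bar A\bar\xi)^\wedge g .
$$

The left side equals $g(B\mu)^\wedge=(\bar B\mu)^\wedge g$, so $\dot{\bar\xi}=\bar A\bar\xi+\bar B\mu$. By (K1), the matched pair $(\xi(t),\bar\xi(t))$ has covariances $P(t)$ and $\bar P(t)$.

*Update.* Differentiating $c$ along the same curve gives $C\xi=\bar C\bar\xi$. With an independent $\eta\sim\mathcal N(0,N)$, put

$$
z=C\xi+D\eta=\bar C\bar\xi+D\eta .
$$

By (K2), both filters invert the same matrix $S=\operatorname{Cov}z$, so one update is defined exactly when the other is. Moreover, $\bar K=\mathrm E[\bar\xi z^{\mathsf T}]S^{-1}=\mathrm{Ad}_gK$. Hence the corrections $(\zeta,\bar\zeta)$ are matched at $g$, and so are the residuals

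$$
\varepsilon=\xi-Kz,\qquad \bar\varepsilon=\bar\xi-\bar Kz .
$$

Identity (2) now gives, for every real $s$,

$$
g\exp(\zeta+s\varepsilon)=\exp(\bar\zeta+s\bar\varepsilon)\,g. \tag{6}
$$

At $s=0$, this reads $g^+=\bar g^+$. By (3), its derivative at $s=0$ reads

$$
g^+(\mathrm J_\zeta\varepsilon)^\wedge=(\bar{\mathrm J}_{\bar\zeta}\bar\varepsilon)^\wedge g^+. \tag{7}
$$

Thus $(\mathrm J_\zeta\varepsilon,\bar{\mathrm J}_{\bar\zeta}\bar\varepsilon)$ is matched at $g^+$. The measurement $y$ is fixed data, so the two Jacobians are deterministic. By (K2), this pair has covariances $P^+$ and $\bar P^+$.

Induction over the filter steps completes the proof. ∎

The proof requires no smallness of $\zeta$ and no invertibility of $P$ or $\mathrm J_\zeta$. The table records what replaces each part of the proof in [2].

| Part | Used in [2] | Used here |
|---|---|---|
| System matrices | Lemma 2, via $\mathrm{Ad}_{\exp\xi}=\mathrm e^{\mathrm{ad}_\xi}$ and the conjugation rule for $\mathrm{ad}$ | Product rule |
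| Covariance propagation | Time derivative of $\mathrm{Ad}_g$, then expansion and regrouping of the derivative of (5) | Same noise $\mu$, and (K1) |
| Gain and covariance update | Substitution of (5) into both matrix formulas | Same observation $z$, and (K2) |
| Reset | Integral representation of $\mathrm J_\zeta$ and both identities of Proposition 1 | Derivative of (6) |

The itemized comparison is with [2], whose statement is the one proved here. No line-by-line comparison with the proofs of the variant in [3] is made.

## V. Case Study: Other Covariance Resets

Suppose that $\mathrm J_\zeta$ and $\bar{\mathrm J}_{\bar\zeta}$ are replaced in the algorithms by matrices $M$ and $\bar M$. The reset enters the proof only through (7). Theorem 1 therefore remains true whenever $(M,\bar M)$ carries pairs matched at $g$ to pairs matched at $g^+$.

One example is the reset by parallel transport (see [8] and [3, Remark 4.6]), in the form $M=\mathrm{Ad}_{\exp(-\zeta/2)}$ and $\bar M=\mathrm{Ad}_{\exp(\bar\zeta/2)}$. By (1) and (2),

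$$
g^+(M\varepsilon)^\wedge
=g\exp(\tfrac{\zeta}{2})\,\varepsilon^\wedge\exp(\tfrac{\zeta}{2})
=\exp(\tfrac{\bar\zeta}{2})\,\bar\varepsilon^\wedge\exp(\tfrac{\bar\zeta}{2})\,g
=(\bar M\bar\varepsilon)^\wedge g^+ .
$$

Truncated resets behave differently, as the simulations in [2] show for orders zero and one. The reset of order $p\ge 0$ is

$$
M=\varphi_p(-\mathrm{ad}_\zeta),\qquad \bar M=\varphi_p(\mathrm{ad}_{\bar\zeta}),\qquad
\varphi_p(\lambda)=\sum_{j=0}^{p}\frac{\lambda^j}{(j+1)!}.
$$

A single exact example shows that it can violate (5), whatever the value of $p$. Take

$$
\mathrm G=\left\{\begin{pmatrix}\alpha&\beta\\0&1\end{pmatrix}:\alpha>0,\ \beta\in\mathbb R\right\},\qquad
\xi^\wedge=\begin{pmatrix}\xi_1&\xi_2\\0&0\end{pmatrix},
$$

with $c=\ln\alpha$ and $D=N=1$. Start from $g=\bar g=I$ and $P=\bar P=I$, and process the measurement $y=2$. Both filters obtain the correction $(1,0)^{\mathsf T}$ and, before the reset, the covariance $\operatorname{diag}(\tfrac12,1)$.

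Here $\mathrm{ad}_\zeta=\operatorname{diag}(0,1)$ and $\mathrm{Ad}_{g^+}=\operatorname{diag}(1,\mathrm e)$. After the reset, the lower right entry of the covariance relation in (5) would require

$$
\varphi_p(1)=\mathrm e\,|\varphi_p(-1)| .
$$

This is impossible, because $\varphi_p(1)$ is a positive rational number, $\varphi_p(-1)$ is rational, and $\mathrm e$ is irrational.

## VI. Conclusions and Future Work

With the full-order reset and corresponding initial values, the left- and right-invariant EKFs compute the covariance of the same random tangent vector in two frames. Following that vector proves the theorem of [2] from the product rule, identity (2) and the covariance formulas of linear filtering. The argument concerns exact integration of the propagation equations. A natural next question is which numerical integrators also preserve matched pairs.
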